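# Packet Drop at the Interference Limit of a Cognitive Radio IoT Queue Decays Exponentially Except on a Fractal Set of Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cognitive Radio Internet-of-Things (CR-IoT) queue of Sardar, Roy, Mondal and Das. It has one channel with exponential ON and OFF periods, slotted sensing with $0<P_F<P_D<1$, Poisson arrivals, a buffer of size $K$ and a fixed charging probability. Their access point protects the license owner by idling with a constant probability. We determine how much is gained by an arbitrary causal idling rule that sees whether its transmissions succeed. The interference limit is set to the least value that can carry the offered load. Constant idling then drops a fraction of the packets that is bounded away from zero for all $K$. The optimal drop probability is $e^{-\Theta(K)}$ at almost every load. The loads at which exponential decay is impossible form a relatively closed set of measure zero and positive Hausdorff dimension. On a dense subset of it, every rule is polynomially worse than $K^{-2}$. Under an explicit condition on sensing accuracy, a single system has infinitely many loads with decay $\Theta(1/K)$, and loads with decay $K^{-\gamma+o(1)}$ for every $\gamma$ in an explicit interval.

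## I. Introduction

An IoT operator that borrows licensed spectrum must keep both its packet loss and its interference small. Sensing errors put these goals in conflict. The authors of [1] analyze this conflict for an Access Point (AP) that senses at regular intervals, while the Primary Network Provider (PNP) switches in continuous time. Their AP leaves each detected white-space idle with a constant probability $\theta$. From a Markov chain they obtain the packet drop probability $P_B$, the interference probability $P_I$ and the sustainable loads.

A constant $\theta$ ignores the earlier sensing reports, the outcomes of earlier transmissions and the queue length. We ask how small $P_B$ can be when the idleness decision uses all of them. Let $G(\rho)$ be the least interference at which a load of $\rho$ packets per slot can be carried. We study the least drop probability $P_B^*(\rho,K)$ subject to $P_I\le G(\rho)$, that is, on the boundary of the largest possible sustainability region.

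### A. Our Contributions

All results concern the single queue of [1], with $0<P_F<P_D<1$, a fixed charging probability and observed transmission outcomes.

1. At the limit $G(\rho)$, the rule of [1] has a drop probability above an explicit positive constant, whatever $\theta$, $\rho$ and $K$ are (Theorem 1).
2. Outside a set $\mathcal E$ of loads, $P_B^*=e^{-\Theta(K)}$. On $\mathcal E$ no rule achieves exponential decay (Theorem 2).
3. The set $\mathcal E$ has measure zero, and box dimension below one away from zero load. It has positive Hausdorff dimension in every neighbourhood of zero load. On a dense subset of $\mathcal E$, the decay is polynomially slower than $K^{-2}$ (Theorem 3).
4. If the sensor satisfies the accuracy condition (8), then $P_B^*=\Theta(1/K)$ at infinitely many loads, and every exponent in an explicit interval occurs at some load (Theorem 4).

### B. Literature Survey

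For fully observed queues, the shape of the cost curve governs the tradeoff between cost and backlog. Berry and Gallager [2] proved the square-root law for strictly convex curves, which is the analogue of $K^{-2}$ here. Neely [3] obtained a logarithmic law for piecewise linear curves, the analogue of exponential decay. Further regimes and general lower bounds appear in [4] and [5]. In [6], a range of regret exponents is derived from assumptions on a value distribution. Our two-rate scheme is the buffer-partitioning idea of [2], [3], and Lemma 6 adapts this line of work to a hidden channel. In those papers the shape of the curve is assumed or is read directly from the model. Here it arises from a partially observed control problem, and finding it is the main task.

The closest access model is that of Chen, Tong and Zhao [7], who use acknowledgements on continuous-time channels with perfect sensing. Their optimal throughput is a two-segment linear function of the collision limit. With sensing errors, we find infinitely many segments separated by a fractal set.

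Our auxiliary problem resembles the search for a moving target, where threshold rules are studied in [8], [9]. Staircases that are constant outside a null set are known for deterministic piecewise contractions [10], and Lemma 4 is in the spirit of the itinerary counts used for such maps. We use no theorem from [2]–[10].

## II. System Model

### A. System Description

The PNP leaves its OFF state $0$ at rate $\mu_{\rm off}>0$ and its ON state $1$ at rate $\mu_{\rm on}>0$. Slots have length $d$, and $\phi_t$ is the state at the start of slot $t$. Let $P=(\alpha_{ij})$ be the transition matrix of $\phi_t$, and put
$$\beta=\frac{\mu_{\rm off}}{\mu_{\rm on}+\mu_{\rm off}},\qquad q=e^{-\mu_{\rm off}d}.$$
Each slot begins with a binary sensing report. It equals $1$ with probability $P_F$ if $\phi_t=0$ and with probability $P_D$ if $\phi_t=1$. Reports are independent given the PNP's path, and $0<P_F<P_D<1$.

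The AP then *idles* or *uses* the slot. In a used slot, an independent coin selects charging with a fixed probability $\xi\in[0,1)$. Otherwise the AP attempts to serve a packet, or stays silent if it has none. An attempt succeeds exactly when the PNP is OFF throughout the slot. Let $S_t$ indicate a success. As in [1], the interference indicator $I_t$ equals $1$ if the AP charges or attempts service and $\phi_t=1$.

### B. Traffic Description

The arrivals $A_t$ are i.i.d. Poisson with mean $\rho$, independent of the PNP, the reports and the coins. The queue obeys
$$Q_{t+1}=\min(Q_t+A_t,K)-S_t,$$
and $(Q_t+A_t-K)^+$ packets are dropped. The system starts empty with the PNP OFF. We define $P_I$ and $\rho P_B$ as the upper limits of the expected interference and drops per slot.

### C. Idling Rules

A *rule* decides whether to idle from the reports so far, past coins, outcomes and arrivals, and private randomness. The rule of [1] idles after report $1$, and with probability $\theta$ after report $0$.

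Put $\kappa=(1-\xi)q$ and $\rho_{\max}=\kappa(1-\beta)$. For $0<x<\rho_{\max}$, let $G(x)$ be the least $P_I$ that gives long-run throughput at least $x$ when packets are always available. For $0<\rho<\rho_{\max}$, define
$$P_B^*(\rho,K)=\inf\{P_B:\ P_I\le G(\rho)\}.$$
Let $\mathcal E\subset(0,\rho_{\max})$ be the set of loads that have no neighbourhood on which $G$ is affine. It is relatively closed.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $K$.

## III. Belief-State Analysis

### A. State Transitions

The *belief* $p_t$ is the probability that $\phi_t=1$, given the observations up to and including the report of slot $t$. We write $v=(1-p,p)$ and $e_0=(1,0)$. A nonnegative row vector $w$ has mass $|w|=w_0+w_1$ and ON-fraction $w_1/|w|$.

Let $a,b$ be the rows of $P$. Let $F$ have rows $f=a-qe_0$ and $b$, and put
$$D_0=\mathrm{diag}(1-P_F,1-P_D),\qquad D_1=\mathrm{diag}(P_F,P_D).$$
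If the next report is $y$, the next belief is

- $T_y(p)$, the ON-fraction of $vPD_y$, if no attempt was made;
- $R_y(p)$, the ON-fraction of $vFD_y$, after a failed attempt;
- $0$ after a success.

**The ON-fractions of $a,b,f$ are strictly increasing and lie in $(0,1)$.** Indeed, $\alpha_{01}<\alpha_{11}$. The vector $f$ describes a PNP that turned ON inside the slot. The probability of being ON a time $u$ after being ON is $\beta+(1-\beta)e^{-(\mu_{\rm on}+\mu_{\rm off})u}$, which exceeds $\alpha_{11}$ for $u<d$.

All beliefs therefore lie in $[0,\bar p]$, where $\bar p=R_1(0)<1$. For $p<1$, the ON-fractions of $vP$ and $vF$ are injective in $p$ and lie on opposite sides of $\alpha_{11}$. Backward induction gives the following property.

**(U)** Fix the reports over a given number of slots without a success. The final belief then determines the initial belief and the slots in which attempts were made.

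The maps $T_0<T_1$ are increasing. They are strict contractions in log-odds because $P$ is positive. So their iterates converge, uniformly on $[0,1]$, to fixed points $p_*<p^*$ respectively. All four maps preserve $(p_*,1]$, and every belief after a failure exceeds $T_0(1)>p_*$.

Throughout this section packets are always available. The *threshold rule* $\pi_\tau$ uses a slot exactly when $p<\tau$. A *cycle* starts at belief $0$ and ends with the next success. Let $N(\tau)$ be its length under $\pi_\tau$, and put
$$\nu(\tau)=\mathbb E N(\tau),\qquad x(\tau)=1/\nu(\tau).$$

We couple all rules on the same PNP path, reports and coins, tossing a coin in every slot. Fix $\tau_1>p_*$ and choose $m$ with $T_0^m(1)<\tau_1$. Divide time into groups of $m+2$ slots. Call a group *good* if, throughout its last $m+1$ slots, the PNP is OFF, the reports are $0$ and the coins select service.

A good group forces a success for every threshold $\tau\ge\tau_1$, every initial belief and either choice at $p=\tau$. The end $\bar N$ of the first good group therefore bounds all these times to success. It has an exponential tail from either initial state.

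### B. Optimal Thresholds

Charge $\eta>0$ per slot and $1$ per interfering slot, up to and including the first success. Let $V_\eta(p)$ be the least expected cost, extended homogeneously to vectors. Put
$$U_\eta(w)=\sum_yV_\eta(wD_y),\qquad g(\eta)=V_\eta(0)=U_\eta(e_0).$$
As infima of affine functions, $V$ and $U$ are concave in the vector and concave in $\eta$. They lie between $\eta|w|$ and $C(1+\eta)|w|$. The dynamic programming equation is
$$V_\eta(p)=\eta+U_\eta(vP)-(1-\xi)\Delta_\eta(p)^+,\qquad
\Delta_\eta(p)=U_\eta(vP)-U_\eta(vF)-\frac{p}{1-\xi}.\tag{1}$$
Costs are nonnegative, so iterating (1) shows that it is optimal to use the slot when $\Delta>0$ and to idle when $\Delta<0$, with either choice at a tie. By concavity, $\Delta$ is locally Lipschitz on $(0,\infty)\times[0,1]$. Likewise $V_\eta(p)$ is locally Lipschitz in $\eta$, uniformly in $p$.

**Lemma 1.** There is $\tau(\eta)\in(p_*,1)$ such that $\Delta_\eta$ vanishes at $\tau(\eta)$, is negative above it, and satisfies
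$$\Delta_\eta(p)\ge q\,g(\eta)\bigl(1-p/\tau(\eta)\bigr)\quad\text{for }p\le\tau(\eta).\tag{2}$$
The function $\tau$ is locally Lipschitz, with limits $p_*$ at $0$ and $1$ at $\infty$.

*Proof.* The function $U$ is superadditive, so
$$\Delta(p)\ge q(1-p)g(\eta)-\frac{p}{1-\xi}.$$
Thus $\Delta(0)>0$, while $\Delta(1)=-1/(1-\xi)$. Let $\tau$ be the largest zero. Since $g(\eta)\ge\eta$, the same bound gives $\tau\to1$ as $\eta\to\infty$.

Let $v=(1-\tau,\tau)$. Take linear functions $\psi,\psi_a\ge U$ that touch $U$ at $vF$ and at $a$ respectively. The difference $\psi-\psi_a$ is nonpositive at $vF$ and nonnegative at $a$. By the ordering of $a,b,f$, the vector $vF$ is a positive combination of $a$ and $f$. Hence
$$\psi(f)\le\psi_a(f)=U(a)-q\psi_a(e_0)\le U(a)-qg(\eta).$$
The function $w\mapsto U(wP)-\psi(wF)-w_1/(1-\xi)$ is concave and lies below $\Delta$. It is at least $qg(\eta)$ at $e_0$ and vanishes at $v$. This proves (2).

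If $\tau(\eta_1)<\tau(\eta_2)$, apply (2) at price $\eta_2$ with $p=\tau(\eta_1)$. Its left side is at most $C|\eta_2-\eta_1|$ locally, so $\tau$ is locally Lipschitz. Also $\tau>p_*$, since otherwise the optimal rule would idle forever after a failure.

Finally, put $z(p)=p/(1-p)$. In a used slot, the interference probability is $z(p)/\kappa$ times the success probability. So $V_\eta(p)\ge z(p_*)/\kappa$ for $p>p_*$. Thresholds close to $p_*$ show that $V_\eta(p)$ tends to this bound as $\eta\to0$. Therefore
$$\Delta_\eta(p)\to\frac{(1-p)z(p_*)-p}{1-\xi}<0\quad\text{for }p>p_*,$$
and $\tau(\eta)\to p_*$. ∎

**Lemma 2.** The map $\tau:(0,\infty)\to(p_*,1)$ is an increasing, locally bi-Lipschitz bijection.

*Proof.* Fix $\eta$, and let $\tau=\tau(\eta)$ and $v=(1-\tau,\tau)$. The segment
$$w_s=vF+se_0,\qquad 0\le s\le s_1=q(1-\tau),$$
joins $vF$ to $vP$. Let $\sigma_s$ be the threshold-$\tau$ rule that computes its beliefs from the prior $w_s$, viewed as a function of the observations. Let $\iota_i(s)$ and $\nu_i(s)$ be its mean interference and duration when the true initial state is $i$.

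This rule is optimal at $w_s$, so its cost is a linear function supporting $U_\eta$ there. Thus
$$U_\eta(vP)-U_\eta(vF)=\int_0^{s_1}\bigl(\iota_0(s)+\eta\,\nu_0(s)\bigr)\,ds.$$
For a fixed threshold the right side is strictly increasing in $\eta$, whereas the left side equals $\tau/(1-\xi)$. So two prices cannot share a threshold. By Lemma 1, $\tau$ is an increasing bijection.

Now exclude the countably many $\tau$ that are fixed by a nonempty composition of the four belief maps. Then belief $\tau$ cannot recur before a success. With $\boldsymbol\nu=(\nu_0,\nu_1)$, put
$$X=w_{s_1}\cdot\boldsymbol\nu(s_1)-w_0\cdot\boldsymbol\nu(0).$$
At belief $\tau$, idling instead of using changes the mean remaining duration by $(1-\xi)X$.

On a sample path, call $s$ a *tie* if $\sigma_s$ meets belief $\tau$ before it succeeds. By (U), each slot produces at most one tie, so there are at most $\bar N$ ties. They belong to a fixed countable set, and neither endpoint is a tie. Away from ties the duration is locally constant in $s$. Since $\mathbb E\bar N^2<\infty$, the function $\boldsymbol\nu$ has bounded variation and varies only by jumps. Hence
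$$X=\int_0^{s_1}\nu_0(s)\,ds+\sum_sw_s\cdot\bigl(\boldsymbol\nu(s+)-\boldsymbol\nu(s-)\bigr).$$

The limit rules $\sigma_{s\pm}$ follow the threshold from the prior $w_s$, except possibly in the one slot where the belief equals $\tau$. So the term at $s$ has absolute value at most $|X|\sum_i\Pr_i(s\text{ is a tie})$. Summing, and using $\nu_0\ge1$, gives
$$q(1-\tau)\le|X|\,(1+\mathbb E_0\bar N+\mathbb E_1\bar N).$$
Thus $|X|\ge c$, locally uniformly in $\eta$.

The mean duration of an optimal rule is a supergradient of $U$ in $\eta$. At $vP$ and $vF$ there are no ties, so these durations are continuous at $\eta$ by dominated convergence. Therefore $\Delta_{\eta'}(\tau)=(X+o(1))(\eta'-\eta)$ as $\eta'\to\eta$. On the other hand, $|\Delta_{\eta'}(\tau)|\le C|\tau(\eta')-\tau|$. So the increasing function $\tau$ has derivative locally bounded below almost everywhere. Integration completes the proof. ∎

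### C. The Minimum Interference Curve

The next inequality holds for any rule, with or without the finite queue. Let $\mathcal A$ be the whole arrival sequence. Then (1) gives
$$Z_t(\eta):=\mathbb E\bigl[I_t-g(\eta)S_t+\eta+V_\eta(p_{t+1})-V_\eta(p_t)\,\big|\,\mathcal A\bigr]\ge0.\tag{3}$$
Conditioning on $\mathcal A$ does not alter the beliefs, since arrivals are independent of the channel. A used slot with an empty buffer acts as an idle slot with possibly more interference.

**Lemma 3.** We have $G(x)=\max_{\eta>0}\,(xg(\eta)-\eta)$. The maximizers are the $\eta$ with $g'(\eta+)\le1/x\le g'(\eta-)$, and their values $g(\eta)$ are the subgradients of $G$ at $x$. A mixture of two threshold rules has mean cycle length $1/x$ and mean cycle interference $G(x)/x$. The function $x(\tau)$ is nondecreasing and tends to $0$ as $\tau\downarrow p_*$. The set $\mathcal E$ is the closure of its range, intersected with $(0,\rho_{\max})$.

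*Proof.* Let $\tau=\tau(\eta)$. By Lemma 2, the optimal rules "use if $p<\tau$" and "use if $p\le\tau$" are the limits of optimal rules as the price tends to $\eta$ from below and from above. Their mean durations are therefore
$$\nu(\tau)=g'(\eta-),\qquad \nu(\tau+)=g'(\eta+).$$
For $\tau>\bar p$ every slot is used, and $\nu=1/\rho_{\max}$. After a failure and $j$ idle slots the belief exceeds $T_0^{j+1}(1)$, so $\nu\to\infty$ as $\tau\downarrow p_*$.

Hence each $1/x$ lies in some interval $[g'(\eta+),g'(\eta-)]$. Mixing the two rules independently in each cycle gives throughput $x$ and interference rate $xg(\eta)-\eta$. Averaging (3) over time gives $G(x)\ge xg(\eta')-\eta'$ for every $\eta'$. This proves the formula, and the description of the maximizers and subgradients follows from it.

Since $g$ is strictly increasing, $G$ is affine near $x$ exactly when $1/x$ lies strictly inside a jump of $g'$. This identifies $\mathcal E$. ∎

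**Lemma 4.** For every $\rho_1>0$, the set $\mathcal E\cap[\rho_1,\rho_{\max})$ has upper box dimension less than $1$.

*Proof.* Fix the reports and coins, and suppose that all attempts fail. Each threshold produces a *pattern* of attempts in the first $k$ slots. The thresholds that produce a given pattern form an interval. Let $n_k$ be the largest possible number of patterns. We first show that $n_k=e^{o(k)}$.

Fix $j$. By (U) and compactness, there is $\delta>0$ with the following property. From any belief in $[0,\bar p]$, and with the same reports, distinct patterns of equal length at most $j$ lead to beliefs more than $\delta$ apart.

Restrict $\tau$ to an interval of length $\delta$. A pattern can have two continuations only if its belief lies in that interval. Among the descendants of a given pattern, at most one therefore branches in each of the next $j$ slots. This gives
$$n_k\le\lceil1/\delta\rceil\,(j+1)^{\lceil k/j\rceil}.$$
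Since $j$ is arbitrary, $n_k=e^{o(k)}$.

Choose $\tau_1>p_*$ with $x(\tau_1)<\rho_1$. On $[\tau_1,1]$, write
$$\nu=\mathbb E\min(N,k)+\mathbb E(N-k)^+.$$
The first term changes only at beliefs reachable in fewer than $k$ updates. So it is constant on each of at most $4^k$ intervals.

On each sample path, $N(\cdot)$ is bounded by $\bar N$ and has at most $n_{\bar N}$ pieces. The total variation of the second term is thus at most
$$\mathbb E[\bar N n_{\bar N};\ \bar N>k]\le C\vartheta^k$$
for some $\vartheta<1$. The range of $\nu$ is therefore covered by $(C+1)4^k$ intervals of length $(\vartheta/4)^k$. Its upper box dimension is at most $\log4/\log(4/\vartheta)<1$. Taking reciprocals and the closure does not increase it. ∎

### D. Lengths of the Linear Segments

For a binary word $y=y_1\dots y_n$, with the most recent report first, put
$$T_y=T_{y_1}\circ\dots\circ T_{y_n},\qquad M_y=PD_{y_n}\cdots PD_{y_1}.$$
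Let $\|M\|$ be the sum of the entries of $M$.

**Lemma 5.** Fix $\ell$, and then any sufficiently large $k$. There is $c>0$ such that, for every word $y$ with no run of more than $\ell$ zeros, the point $p=T_0^kT_y(\bar p)$ satisfies
$$x(p+)-x(p)\ge c\|M_y\|.$$
All these points lie in a compact subset of $(p_*,1)$.

*Proof.* All beliefs on the way from $\bar p$ to $T_y(\bar p)$ are at least $\underline p=T_0^\ell T_1(p_*)>p_*$. Take $k$ with $T_0^k(1)<\underline p$. Then $p\in[T_0^k(\underline p),T_0^k(1)]$, and the last $k$ updates decrease the belief strictly to $p$.

Under $\pi_p$, a cycle reaches $\bar p$ with a fixed positive probability, by a first-slot failure and a report $1$. Along the reports just described it then idles until it reaches $p$. So it reaches $p$ with probability $w\ge c\|M_y\|$.

Let $\tau(\eta)=p$ and $v=(1-p,p)$. For $\eta'$ near $\eta$, (1), (2) and Lemma 2 give
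$$V_{\eta'}(p)\le\eta'+U_{\eta'}(vP)-c(\eta'-\eta)^+,$$
with equality at $\eta'=\eta$. Follow $\pi_p$ until belief $p$ is reached, and then act optimally for $\eta'$. This bounds $g(\eta')$ by a concave function minus $cw(\eta'-\eta)^+$, again with equality at $\eta$. Hence
$$\nu(p)-\nu(p+)=g'(\eta-)-g'(\eta+)\ge cw.$$
Since $\nu$ is bounded on the compact set, the claim follows. ∎

## IV. Performance Analysis of the System

Fix $\rho\in(0,\rho_{\max})$, a maximizer $\eta_0$ for $G(\rho)$, and $g_0=g(\eta_0)$. If a rule has $P_I\le G(\rho)$, then
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb EZ_t(\eta_0)\le P_I-g_0\rho(1-P_B)+\eta_0\le g_0\rho P_B.\tag{4}$$

### A. Constant Idleness Probability

**Theorem 1.** Put $\theta'=P_F+(1-P_F)\theta$. If the rule of [1] satisfies $P_I\le G(\rho)$, then for every $K$,
$$P_B\ge\frac{\kappa\theta'}{1+\kappa\theta'}\ge\frac{\kappa P_F}{1+\kappa P_F}.$$

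*Proof.* After a success the belief is $0$, and this rule idles with probability $\theta'$. By (1) and (2), each such idle slot contributes at least $(1-\xi)\Delta_{\eta_0}(0)\ge\kappa g_0$ to (3). The other slots contribute nonnegative amounts. So (4) gives $\rho(1-P_B)\theta'\kappa g_0\le g_0\rho P_B$. ∎

### B. Optimal Packet Drop Probability

The second derivative $G''$ of the convex function $G$ is a measure with support $\mathcal E$. Put
$$J(\varepsilon)=G''([\rho-\varepsilon,\rho+\varepsilon]).$$

**Lemma 6.** There are $\varepsilon_0,c,C>0$, depending on $\rho$, such that for all large $K$ and all $\varepsilon\in[1/K,\varepsilon_0]$,
$$c\,\varepsilon J(\varepsilon)e^{-CK\varepsilon}\le P_B^*\le C\bigl(\varepsilon J(\varepsilon)+K^2e^{-cK\varepsilon}\bigr),\tag{5}$$
$$e^{-CK}\le P_B^*\le C/K.\tag{6}$$

*Proof.* The upper bounds are proved in the Appendix. For the lower bound in (6), $3K$ arrivals in $K$ slots force $K$ drops, and this event has probability at least $e^{-CK}$.

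For (5), take maximizers $\eta_\pm$ at $\rho\pm\varepsilon$ whose slopes $g_\pm=g(\eta_\pm)$ satisfy $g_+-g_-=J(\varepsilon)$. Then $g_-\le g_0\le g_+$, and maximality gives
$$\eta_\pm-\eta_0\le(\rho\pm\varepsilon)(g_\pm-g_0).$$
Since $g'\ge1$, we also have $|V_{\eta_\pm}-V_{\eta_0}|\le L|g_\pm-g_0|$ for a constant $L$.

Consider a block of $n=\lceil K/\varepsilon\rceil$ slots with $A$ arrivals. Let $S$ and $D$ be its expected successes and drops given $\mathcal A$. Then $A-K-D\le S\le A+K$. Comparing (3) at $\eta_0$ and at $\eta_\pm$, and telescoping, gives
$$\sum_{\rm block}Z_t(\eta_0)\ge(g_\pm-g_0)\bigl(S-n(\rho\pm\varepsilon)\bigr)-2L|g_\pm-g_0|.\tag{7}$$

Let $K\ge2L$, and note that $n\varepsilon\le2K$. The sum is always nonnegative, and (7) gives two stronger bounds:

- if $A\ge n\rho+5K$, it is at least $(g_+-g_0)(K-D)$;
- if $A\le n\rho-5K$, it is at least $(g_0-g_-)K$.

By Stirling's formula, a Poisson variable with large mean $m$ deviates by at least $u\le m/2$, in either specified direction, with probability at least $ce^{-Cu^2/m}$. For $\varepsilon_0\le\rho/10$, each of the two events thus has probability at least $ce^{-CK\varepsilon}$. Averaging over blocks and using (4), we get
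$$g_0\rho P_B\ge c\,\varepsilon J(\varepsilon)e^{-CK\varepsilon}-(g_+-g_0)\rho P_B.$$
Since $g_+$ is bounded, this proves the claim. ∎

**Theorem 2.** If $\rho\notin\mathcal E$, then $P_B^*(\rho,K)=e^{-\Theta(K)}$. If $\rho\in\mathcal E$, then $K^{-1}\log P_B^*(\rho,K)\to0$.

*Proof.* If $\rho\notin\mathcal E$, then $J(\varepsilon)=0$ for some fixed $\varepsilon>0$, and (5) and (6) apply. If $\rho\in\mathcal E$, then $J(\varepsilon)>0$ for every $\varepsilon$. So (5) gives $\liminf K^{-1}\log P_B^*\ge-C\varepsilon$ for all small $\varepsilon$. ∎

### C. The Exceptional Loads

**Theorem 3.** The set $\mathcal E$ has Lebesgue measure zero, but $\mathcal E\cap(0,\rho_1)$ has positive Hausdorff dimension for every $\rho_1>0$. For each $\rho$ in a dense subset of $\mathcal E$, there is $\delta>0$ such that $P_B^*(\rho,K)\ge K^{-2+\delta}$ for all large $K$.

*Proof.* Lemma 4 gives measure zero.

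For the dimension, consider the words $u_j=0^j1^m$ for $j=0,1,2$. For large $m$, the intervals $T_{u_j}[0,1]$ are close to the points $T_0^j(p^*)$. They are therefore disjoint, with $j=1$ in the middle. Take $k$ as in Lemma 5 with $\ell=2$. For $\omega\in\{0,2\}^{\mathbb N}$, put
$$\tau_\omega=\lim_{n\to\infty}T_0^kT_{u_{\omega_1}}\cdots T_{u_{\omega_n}}(\bar p).$$
If $k$ is large, all the loads $x(\tau_\omega)$ lie in $\mathcal E\cap(0,\rho_1)$ by Lemma 3.

Suppose that $\omega$ and $\omega'$ first differ at place $n$. The point
$$T_0^kT_{u_{\omega_1}}\cdots T_{u_{\omega_{n-1}}}T_{u_1}(\bar p)$$
lies strictly between their thresholds. Lemma 5 gives $|x(\tau_\omega)-x(\tau_{\omega'})|\ge c\zeta^n$ for a fixed $\zeta\in(0,1)$.

Now choose $\omega$ by fair coin tosses. An interval shorter than $c\zeta^n$ contains $x(\tau_\omega)$ with probability at most $2^{-n}$. The mass distribution principle gives dimension at least $\log2/\log(1/\zeta)$.

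For the last claim, fix a compact interval of loads. By Lemma 4, its intersection with $\mathcal E$ meets at most $C2^{\sigma j}$ dyadic intervals of length $2^{-j}$, for some $\sigma<1$. Choose $\sigma'\in(\sigma,1)$. Those intervals whose $G''$-mass is below $2^{-\sigma'j}$ have total mass at most $C2^{-(\sigma'-\sigma)j}$.

By the Borel–Cantelli lemma, $G''$-almost every $\rho$ in the compact interval has $J(\varepsilon)\ge c\varepsilon^{\sigma'}$ for all small $\varepsilon$. Then (5) with $\varepsilon=1/K$ gives $P_B^*\ge cK^{-1-\sigma'}$. A set of full $G''$-measure is dense in the support $\mathcal E$. ∎

### D. Exact Exponents for Accurate Sensors

For a nonempty word $u$, let $1>\lambda_1(u)>\lambda_2(u)>0$ be the eigenvalues of $M_u$. Define
$$\gamma(u)=\frac{\log\lambda_2(u)}{\log\lambda_1(u)},\qquad\Gamma_-=\gamma(01),\qquad\Gamma_+=\max\{\gamma(0),\gamma(1)\}.$$

**Theorem 4.** Suppose that
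$$\frac{P_D(1-P_F)}{P_F(1-P_D)}>\frac{\alpha_{00}}{\alpha_{00}-q}.\tag{8}$$

(a) There is a sequence of loads tending to $0$ at each of which $P_B^*=\Theta(1/K)$.

(b) We have $\Gamma_-<\Gamma_+$. For every $\gamma\in(\Gamma_-,\Gamma_+)$, there are arbitrarily small loads at which $P_B^*=K^{-\gamma+o(1)}$.

*Proof.* Condition (8) says that $R_0(0)<T_1(0)$. The images of $[0,1)$ under $T_0,R_0,T_1,R_1$ are then disjoint, appear in that order, and avoid $0$. So a belief determines all the updates since the last success.

(a) No belief lies in the gap $H=(R_0(0),T_1(0))\subset(p_*,1)$. Hence none lies in $T_0^k(H)$, and $x(\tau)$ takes a constant value $\rho_k$ on that interval. By Lemmas 2 and 3, $\rho_k\to0$, and $G$ has a corner at $\rho_k$ for all large $k$. At a corner, $J$ is bounded below. Apply (5) with $\varepsilon=1/K$, together with (6).

(b) Put $h(u)=-\log\lambda_1(u)$ and $\Lambda(u)=-\log\det M_u$, so that $\gamma(u)=\Lambda(u)/h(u)-1$.

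*The interval is nonempty.* The matrix $\mathrm{diag}(1-\beta,\beta)P^{-1}$ is symmetric and positive definite. Both $M_0$ and $M_1$ are self-adjoint for the inner product it defines. They do not commute, because $P_F\ne P_D$, so they have no common eigenvector. Hence $\lambda_1(01)<\lambda_1(0)\lambda_1(1)$, that is, $h(01)>h(0)+h(1)$. Since $\Lambda$ is additive, $\Gamma_-<\Gamma_+$.

*Choice of the load.* All entries of a product $M_u$ are within a fixed factor of each other. Thus, up to uniform constant factors, $\|M_u\|$ is multiplicative under concatenation and equals $\lambda_1(u)$. A long run of the letter attaining $\Gamma_+$, followed by the other letter, therefore gives a word $u$ with $\gamma(u)>\gamma$. Choose $r>0$ with
$$\frac{r\Lambda(u)+\Lambda(01)}{r\,h(u)+h(01)}=\gamma+1.$$
Let $y$ be the concatenation of the blocks $u^{\lfloor ri\rfloor}(01)^i$ for $i=1,2,\dots$. All its runs are shorter than some $\ell$. Its prefix $y^{(n)}$ of length $n$ contains $O(\sqrt n)$ blocks, each of length $O(\sqrt n)$. So, for some $h>0$,
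$$\|M_{y^{(n)}}\|=e^{-hn+o(n)},\qquad\det M_{y^{(n)}}=e^{-(\gamma+1)hn+o(n)}.$$

Take $k$ large as in Lemma 5. The nested intervals
$$B_n=[\tau_n^-,\tau_n^+]=T_0^kT_{y^{(n)}}[0,\bar p]$$
shrink to a point $\tau>p_*$. Since $T_u'(p)=\det M_u/|vM_u|^2$ for every word $u$, we have
$$|B_n|=e^{-(\gamma-1)hn+o(n)}.$$
Put $\rho=x(\tau)$. It is arbitrarily small for large $k$.

*Change of load across $B_n$.* We claim that
$$|x(\tau_n^\pm)-\rho|=e^{-hn+o(n)}.\tag{9}$$
Both letters occur among $y_{n+1},\dots,y_{n+\ell}$. Flip one such letter $y_i$ and truncate the word there. Lemma 5 gives a jump of $x$ of size at least $c\|M_{y^{(n)}}\|$ in the interior of $B_n$. It lies to the left of $\tau$ if $y_i=1$, and to the right if $y_i=0$. This proves the lower bound on both sides.

For the upper bound, the rules with thresholds $\tau_n^\pm$ agree until a belief falls in $B_n$. By disjointness, this requires the reversed word $y^{(n)}$ to occur among the first $\bar N$ reports. It occurs at a specified position with probability at most $C\|M_{y^{(n)}}\|$. Hence
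$$\nu(\tau_n^-)-\nu(\tau_n^+)\le\mathbb E[\bar N;\ \bar N>n^2]+Cn^4\|M_{y^{(n)}}\|,$$
which proves (9).

*Conclusion.* By Lemmas 2 and 3, $G$ has subgradients at $x(\tau_n^-)$ and $x(\tau_n^+)$ whose difference lies between $c|B_n|$ and $C|B_n|$. Together with (9) and the monotonicity of $J$, this gives $J(\varepsilon)=\varepsilon^{\gamma-1+o(1)}$. Apply (5) with $\varepsilon=1/K$ for the lower bound and with $\varepsilon=(\log K)^2/K$ for the upper bound. ∎

## V. Numerical Example

Take $P_D=0.9$, $P_F=0.1$, $\xi=0.5$, $\beta=0.5$ and $d=1$ s, as in [1], and choose $\mu_{\rm on}=\mu_{\rm off}=1\ \mathrm s^{-1}$. Then $\rho_{\max}\approx0.092$. Condition (8) holds, since its two sides are $81$ and about $2.84$. The exponents are $\Gamma_-\approx4.66$ and $\Gamma_+\approx6.27$. Under the limit $P_I\le G(\rho)$, the theorems give the following.

| Rule | Load | Packet drop probability |
|---|---|---|
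| Constant $\theta$, any feasible value | Every load | At least $0.018$ for all $K$ |
| Optimal | Almost every load | $e^{-\Theta(K)}$ |
| Optimal | A suitable load for each $\gamma\in[4.7,6.2]$ | $K^{-\gamma+o(1)}$ |
| Optimal | A sequence tending to $0$ | $\Theta(1/K)$ |

## VI. Conclusions and Future Works

In the model of [1], adaptive idling replaces a constant drop probability at the interference limit by an exponentially small one at almost every load. No rule achieves faster than exponential decay, and on a fractal set of loads exponential decay is itself impossible.

We have not found the exact dimension of this set or the full set of exponents. We have also kept the charging coin and the single representative queue of [1]. Scheduling the charging slots against a finite battery, and using several licensed bands, are natural next problems.

## Appendix: Upper Bounds in Lemma 6

Let $Q\in\{0,\dots,K-1\}$ be the queue length at the start of a cycle. The AP acts as follows.

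- If $Q>K/2$, it runs the cycle rule of Lemma 3 for throughput $\rho+\varepsilon$.
- If $1\le Q\le K/2$, it runs the cycle rule for $\rho-\varepsilon$.
- If $Q=0$, it idles until a packet arrives and then uses every slot until a success.

If $A$ packets arrive in the cycle, then $D=(Q+A-K)^+$ are dropped, and the next state is $Q'=Q+A-1-D$. This is a finite irreducible chain. In the three cases, $\mathbb EA$ equals $\rho/(\rho+\varepsilon)$, equals $\rho/(\rho-\varepsilon)$, or is at least $1+\rho$. By the bound $\bar N$, the variable $A$ has an exponential moment bounded uniformly in $Q$, $K$ and $\varepsilon\le\varepsilon_0$.

**Drops.** Put $\Phi(Q)=e^{\zeta|Q-K/2|}$, where $\zeta$ is a small constant times $\varepsilon$. The drift towards $K/2$ is at least $c\varepsilon$. Using $e^{|z|}\le e^z+e^{-z}$ and a second-order expansion, we obtain
$$\mathbb E[\Phi(Q+A-1)\mid Q]\le(1-c\varepsilon^2)\Phi(Q)+C.$$
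Dropping reduces $\Phi$ by at least $\zeta De^{\zeta(K/2-1)}$. In stationarity, therefore,
$$c\varepsilon^2\,\mathbb E\Phi(Q)+\zeta e^{\zeta(K/2-1)}\,\mathbb ED\le C.$$
Since $\varepsilon\ge1/K$, this gives
$$\Pr(Q=0)+\mathbb ED\le\delta:=CK^2e^{-cK\varepsilon},$$
and so $P_B\le C\delta$.

**Interference.** Let $w_+,w_-,w_0$ be the fractions of time spent in the three kinds of cycle. Then $w_0\le C\delta$. The throughput is at most $\rho$, so $\varepsilon(w_+-w_-)\le\rho w_0$. Convexity gives
$$G(\rho\pm\varepsilon)\le G(\rho)\pm g_0\varepsilon+\varepsilon J(\varepsilon).$$
By the renewal-reward theorem,
$$P_I\le w_+G(\rho+\varepsilon)+w_-G(\rho-\varepsilon)+w_0\le G(\rho)+\delta',\qquad\delta'=\varepsilon J(\varepsilon)+C\delta.$$

**Meeting the limit exactly.** Divide time into periods of lengths $1,2,3,\dots$, and stay silent for a fraction $\min\{1,\delta'/G(\rho)\}$ of each. After a silence, use every slot until a success and then resume the rule. For fixed $K$, the restarts have no long-run effect. The resulting rule has $P_I\le G(\rho)$ and $P_B\le C\delta'$. This proves the upper bound in (5).

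**The bound $C/K$.** Use the same rule with $\varepsilon=0$, and put $\Phi(Q)=(Q-(K-1)/2)^2$. Before dropping, the expected increase of $\Phi$ is at most $C-(K-1)\rho\,\mathbf 1\{Q=0\}$. Dropping reduces $\Phi$ by at least $(K-1)D$. Hence $\Pr(Q=0)+\mathbb ED\le C/K$. The two preceding steps now give the upper bound in (6). ∎
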